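# A Short Proof of the Local Criterion for Pairs of Total and Direct Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When a causal network is known only up to Markov equivalence, the possible pairs of total and direct effects of a treatment on a response are obtained from the possible pairs of their parent sets. Liu, Fang, He, Geng and Liu (2020) characterized these pairs by a local criterion when the two variables are joined by an undirected edge. We give a short proof of their theorem in its full form. We take one network in which the response has the required parents, and we reorient it on the non-descendants of the response. A single observation about directed paths shows both that the criterion is necessary and that it makes this reorientation possible. The proof needs neither Meek's rules, nor an intermediate essential graph, nor any theorem on chordal graphs. It does not assume the known criterion for a single vertex.

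**Keywords:** causal networks, essential graphs, parent sets, total effects, direct effects

## 1. Introduction

An observational study often asks how much a treatment $X$ affects a response $Y$, and how much of this effect is direct. If the causal directed acyclic graph (DAG) is known, the first question can be answered by adjusting for the parents of $X$, and the second by adjusting for the parents of $Y$. Observational data usually determine only a Markov equivalence class of DAGs, represented by an essential graph (Verma and Pearl, 1990; Andersson et al., 1997). One must then decide which parent sets of $X$ and $Y$ occur together in some member of the class.

Maathuis et al. (2009) solved this problem locally for one vertex. Nandy et al. (2017) handled several vertices by enumerating the orientations of their chain components. The main theorem of Liu et al. (2020, Theorem 6) gives a local answer for the two endpoints of an undirected edge. Their proof orients the edges at $Y$ and closes the resulting graph under the rules of Meek (1995). It then invokes a theorem of He and Geng (2008) in order to apply the one-vertex criterion again at $X$. We know of no other proof of this theorem.

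Several works treat nearby questions. Chickering (2002) used clique and path-blocking conditions to describe edge insertions. The closest result known to us is the analysis of edge reversals by Hauser and Bühlmann (2012), which uses clique and separation conditions around an undirected edge and constructs the required DAGs by lexicographic breadth-first search. Fang and He (2020) extended the one-vertex criterion to graphs with background knowledge that are closed under Meek's rules. Teh (2026, Lemma 23) applies their criterion one vertex at a time to obtain joint parent sets of pairwise adjacent vertices.

In this paper, we prove the theorem of Liu et al. (2020) by working inside a single DAG. We keep two ideas from their proof: $Y$ is treated before $X$, and the obstruction is a directed path from $Y$ to a proposed parent of $X$. The simplification comes from the fact that no edge enters the set of non-descendants of $Y$. This set can therefore be reoriented on its own, and we never have to determine which orientations the first step has forced. The auxiliary lemmas are elementary facts for which we claim no novelty. We prove all of them, so that no part of the argument is left to a citation.

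Section 2 fixes the notation and states the two standard facts that we use. Section 3 presents the criterion, the construction and an extension to several vertices. Section 4 concludes, and Appendix A contains the proofs.

## 2. Notation and Definitions

All graphs are finite, with at most one edge between two vertices. We write $D[A]$ for the subgraph of $D$ induced on $A$. The *skeleton* of a graph is obtained by ignoring directions. A *clique* is a possibly empty set of pairwise adjacent vertices. A *v-structure* with *collider* $Z$ is a subgraph $U\to Z\leftarrow W$ with $U$ and $W$ nonadjacent. A cycle is *partially directed* if it has both directed and undirected edges and all its directed edges point the same way around it.

In a DAG $D$, the set of parents of $Z$ is $pa_D(Z)$. The *descendants* of $Z$ are the vertices reachable from it by directed paths, including $Z$ itself. A set is *ancestral* if it contains all parents of its members. In particular, the non-descendants of a vertex form an ancestral set.

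The *essential graph* $G^*$ of a Markov equivalence class has the common skeleton of its members. An edge is directed in $G^*$ exactly when all members direct it in the same way. We use only the following two results without proof.

**(F1)** (Verma and Pearl, 1990) Two DAGs are Markov equivalent if and only if they have the same skeleton and the same v-structures. Hence every member of the class has the same v-structures as $G^*$.

**(F2)** (Andersson et al., 1997, part of Theorem 4.1) The graph $G^*$ has no directed or partially directed cycle, and no induced subgraph $U\to Z-W$.

Let $V$ be the vertex set of $G^*$, and let $H$ be the graph on $V$ formed by the undirected edges of $G^*$. The set of neighbors of $Z$ in $H$ is $ne(Z)$. The components of $H$ are the *chain components*. By (F2), two vertices of the same chain component are adjacent in $G^*$ if and only if they are adjacent in $H$.

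**Definition 1 (Valid configuration)** *Let $X-Y$ be an edge of $G^*$, let $X\in S(Y)\subseteq ne(Y)$, and let $S(X)\subseteq ne(X)\setminus\{Y\}$. For $T\in\{X,Y\}$, the configuration $(S(Y)\to Y,\,S(X)\to X)$ orients each edge $Z-T$ as $Z\to T$ if $Z\in S(T)$, and as $T\to Z$ otherwise. It is valid if some DAG in the class of $G^*$ has all these orientations.*

This is the sequential configuration of Liu et al. (2020) with $X\in S(Y)$. There, too, $Y\notin S(X)$, because $X\to Y$ is oriented before $S(X)$ is chosen.

**Definition 2 (Moral orientation)** *A DAG is moral if every parent set is a clique, that is, if it has no v-structure. A moral orientation of an undirected graph is a moral DAG with that skeleton.*

## 3. Checking the Validity of Pairs of Parent Sets

Section 3.1 states the criterion and describes the construction behind our proof. Section 3.2 applies the same construction to any number of vertices. Both use the following standard reduction (Andersson et al., 1997; Hauser and Bühlmann, 2012, Proposition 16).

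**Lemma 3** *The DAGs in the class of $G^*$ are exactly the graphs obtained from $G^*$ by giving $H$ a moral orientation.*

Thus $H$ has a moral orientation. Moreover, a configuration is valid if and only if some moral orientation $D$ of $H$ has $pa_D(X)=S(X)$ and $pa_D(Y)=S(Y)$.

### 3.1. The Local Criterion for an Undirected Edge

**Theorem 4 (Liu et al., 2020, Theorem 6)** *Let $X-Y$ be an edge of an essential graph $G^*$, and let $(S(Y)\to Y,\,S(X)\to X)$ be a configuration with $X\in S(Y)$. Apply it to $G^*$, and let $G'$ be the subgraph of the result induced on $ne(X)\cup ne(Y)$. The configuration is valid if and only if*

1. *$G'$ has no v-structure with collider $X$ or $Y$;*
2. *$G'$ has no directed cycle; and*
3. *every partially directed cycle of $G'$ containing $X\to Y$ has at least three vertices adjacent to $Y$.*

When the three conditions hold, Algorithm 1 produces the required DAG.

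---

**Algorithm 1** Realizing a pair of parent sets

**Input:** An essential graph $G^*$ and a configuration satisfying conditions (1)–(3).

**Output:** A DAG in the class of $G^*$ with this configuration.

1. Take a moral orientation $D$ of $H$ with $pa_D(Y)=S(Y)$.
2. Let $A$ be the set of non-descendants of $Y$ in $D$.
3. Replace $D[A]$ by a moral orientation of $H[A]$ in which $X$ has parent set $S(X)$.
4. **return** the result together with the directed edges of $G^*$.

---

Steps 1 and 3 are the same operation: a clique is moved to the front of a moral DAG. Condition (1) supplies the two cliques. Conditions (2) and (3) are used only to show that $S(X)\subseteq A$.

**Example 1** *Let $G^*$ be the undirected graph consisting of a path $Y-Z_1-Z_2$ and a vertex $X$ adjacent to all three of its vertices. Let $S(X)=\{Z_2\}$.*

*If $S(Y)=\{X,Z_1\}$, Step 1 may orient the edges along the order $X,Z_1,Y,Z_2$. Then $A=\{X,Z_1,Z_2\}$, and Step 3 reorients this triangle along $Z_2,X,Z_1$. The configuration is valid.*

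*If $S(Y)=\{X\}$, every choice at Step 1 contains $Y\to Z_1\to Z_2$, so $Z_2\notin A$. Correspondingly, the cycle $X\to Y\to Z_1-Z_2\to X$ violates condition (3).*

**Remark 5** *Beyond (F1) and (F2), the proof of Liu et al. (2020) relies on three outside results: the criterion of Maathuis et al. (2009), Theorem 6 of He and Geng (2008), and the chordality of chain components. It also needs two lemmas about the closure under Meek's rules, one of which is an induction over the successive applications of the rules. Our proof replaces all of this by Lemma 3 and three lemmas on moral DAGs, each proved from the definitions in a few lines.*

### 3.2. A Criterion for Several Vertices

The replacement in Step 3 can be repeated, and it does not require the vertices to be adjacent. This gives the following by-product, which is not used in the proof of Theorem 4.

**Proposition 6** *Let $X_1,\dots,X_m$ be distinct vertices of $G^*$, and let $S_i\subseteq ne(X_i)$. Let $C_i$ be the set of vertices joined to $X_i$ by a path of $H$ avoiding $S_i$, including $X_i$ itself. Some moral orientation of $H$ gives each $X_i$ the parent set $S_i$ if and only if every $S_i$ is a clique and, after a suitable renumbering,*

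$$
(S_i\cup\{X_i\})\cap C_j=\emptyset\qquad\text{for all } i<j.
$$

For $m=1$, this is the criterion of Maathuis et al. (2009). For two vertices in different chain components, the displayed condition holds automatically, which gives Theorem 5 of Liu et al. (2020).

## 4. Conclusions and Discussions

We have proved the local criterion for pairs of parent sets by choosing one DAG and reorienting an ancestral part of it. The proof also explains why the criterion is local. Once $X\to Y$ is fixed in a moral DAG, a directed path from $Y$ to a neighbor of $X$ cannot leave $ne(X)$. For general sets of vertices, Proposition 6 decides validity without enumerating DAGs, but it may have to inspect entire chain components.

## Appendix A. Detailed Proofs

We begin with the reduction to moral orientations.

**Proof of Lemma 3** Let $D$ be any orientation of $H$, and let $G$ be the corresponding orientation of $G^*$. By (F2), a directed cycle of $G$ can use only edges of $H$, so $G$ is acyclic if and only if $D$ is. Again by (F2), no v-structure of $G$ has exactly one edge in $H$. Hence the v-structures of $G$ are those of $G^*$ together with those of $D$. The claim follows from (F1). ■

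Theorem 4 needs three facts about moral DAGs. The first says that an ancestral set can be reoriented on its own.

**Lemma 7** *Let $A$ be an ancestral set of a moral DAG $D$. Replacing $D[A]$ by any moral DAG with the same skeleton gives a moral DAG. In it, each vertex of $A$ has exactly the parents it has in the replacement, and every other vertex keeps its parents.*

**Proof** No edge enters $A$ from outside. This gives the statement about parents, so every parent set is a clique. It also shows that a directed cycle would lie entirely inside $A$ or entirely outside $A$, and both parts are acyclic. ■

The second is a form of the classical fact that a perfect elimination ordering can leave any given clique until last (Dirac, 1961; Rose et al., 1976). It follows directly from Lemma 7.

**Lemma 8** *Let $K$ be a clique of a moral DAG $D$, with any prescribed linear order. The skeleton of $D$ has a moral orientation in which the parents of each vertex of $K$ are exactly its predecessors in $K$.*

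**Proof** We use induction on the number of vertices of $D$. There is nothing to prove if $K=\emptyset$. Otherwise, let $W$ be the last vertex of $K$ in a topological order of $D$, and put $P=pa_D(W)$. Then $P\cup\{W\}$ is a clique containing $K$.

The non-descendants of $W$ form an ancestral set that contains the clique $P$ and omits $W$. By induction and Lemma 7, we can reorient this set so that $P$ becomes ancestral. Since $W$ keeps its parents, the clique $P\cup\{W\}$ is now ancestral. Every linear order of a clique orients it morally. By Lemma 7, we may therefore reorient $P\cup\{W\}$ along a linear order that begins with $K$ in its prescribed order. ■

The third is used in both directions of the theorem. Closely related properties of moral DAGs appear in Choo and Shiragur (2023).

**Lemma 9** *Let $Z_0\to\cdots\to Z_k$, with $k\ge0$, be a directed path in a moral DAG. If $U$ is adjacent to $Z_k$ and is not a descendant of $Z_0$, then $U\to Z_i$ for all $0\le i\le k$.*

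**Proof** If $U$ is adjacent to $Z_i$, then $U\to Z_i$, because $U$ is not a descendant of $Z_0$. If also $i\ge1$, then $U$ and $Z_{i-1}$ are distinct parents of $Z_i$, so they are adjacent. Apply this for $i=k,k-1,\dots,0$. ■

We can now prove the criterion.

**Proof of Theorem 4** The vertices of $G'$ lie in one chain component, so an edge of $G'$ is directed exactly when it meets $X$ or $Y$. Condition (1) therefore says that $S(X)$ and $S(Y)$ are cliques. The directed and partially directed cycles of $G'$ containing $X\to Y$ are the cycles

$$
X\to Y\to Z_1-\cdots-Z_k\to X,\qquad k\ge1. \tag{$*$}
$$

Such a cycle is directed if $k=1$. If $k\ge2$, it is partially directed, and condition (3) says that $Y$ is adjacent to some $Z_i$ with $i\ge2$.

*Necessity.* Let $D$ be a moral orientation of $H$ with $pa_D(X)=S(X)$ and $pa_D(Y)=S(Y)$. Morality gives (1). Since $D$ is acyclic and contains every directed edge of $G'$, (2) holds.

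Consider a cycle $(*)$. In $D$, the vertex $Z_1$ is a descendant of $Y$, while $Z_k$ is not, because $Z_k\to X\to Y$. Hence there is an $i\ge2$ such that $Z_{i-1}$ is a descendant of $Y$ and $Z_i$ is not. Lemma 9, applied to $U=Z_i$ and a directed path from $Y$ to $Z_{i-1}$, gives $Z_i\to Y$. Thus (3) holds.

*Sufficiency.* By (1), both $S(Y)\cup\{Y\}$ and $S(X)\cup\{X\}$ are cliques. Apply Lemma 8 to any moral orientation of $H$ and the first clique, with $Y$ last. This gives a moral orientation $D$ of $H$ with $pa_D(Y)=S(Y)$. Let $A$ be the set of non-descendants of $Y$ in $D$. It is ancestral, and it contains $X$ because $X\to Y$.

We claim that $S(X)\subseteq A$. If not, take a shortest directed path $Y\to Z_1\to\cdots\to Z_k$ in $D$ that ends in $S(X)$. Here $k\ge1$, since $Y\notin S(X)$. By Lemma 9 with $U=X$, every $Z_i$ lies in $ne(X)$. As $Z_1\notin S(Y)$ and $Z_k\in S(X)$, the vertices $X,Y,Z_1,\dots,Z_k$ form a cycle $(*)$ in $G'$. By (2) we have $k\ge2$, so by (3), $Y$ is adjacent to some $Z_i$ with $i\ge2$. Since $D$ is acyclic, this edge is $Y\to Z_i$ in $D$. It shortens the path, a contradiction.

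Now apply Lemma 8 to the moral DAG $D[A]$ and the clique $S(X)\cup\{X\}$, with $X$ last, and substitute the result for $D[A]$. By Lemma 7, we obtain a moral orientation of $H$ in which $X$ has parent set $S(X)$, while $Y\notin A$ keeps its parent set $S(Y)$. By Lemma 3, the configuration is valid. ■

It remains to prove the extension to several vertices.

**Proof of Proposition 6** In any moral orientation of $H$ in which $X_j$ has parent set $S_j$, the descendants of $X_j$ are exactly $C_j$. Indeed, a directed path from $X_j$ avoids $S_j$ by acyclicity. Conversely, by Lemma 9, a path of $H$ can leave the set of descendants of $X_j$ only by stepping to a vertex of $S_j$.

For necessity, the sets $S_i$ are cliques by morality. Number the $X_i$ along a topological order. For $i<j$, all of $S_i\cup\{X_i\}$ precedes $X_j$, and so avoids $C_j$.

For sufficiency, we use induction on $m$, the case $m=0$ being trivial. Let $D'$ be a moral orientation of $H$ that realizes the first $m-1$ parent sets. By Lemma 8, some moral orientation $D$ of $H$ has $pa_D(X_m)=S_m$. The set $A=V\setminus C_m$ is ancestral in $D$ and contains $S_i\cup\{X_i\}$ for every $i<m$. By Lemma 7, replacing $D[A]$ by $D'[A]$ realizes all $m$ parent sets. ■
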